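\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\Box$\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\nm}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sustainable Controls in Mean Field LQG Games for Stochastic Integral Systems: An Integral Test on the Control Lag}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
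In mean field linear-quadratic-Gaussian (LQG) games for stochastic Volterra systems, the Nash certainty equivalence (NCE) control is justified by its $\eps$-Nash property. We ask which controls are \emph{sustainable}, that is, are limits of outcomes of $\eps$-Nash equilibria as $\eps\to0$. We treat the scalar system with constant noise coefficient and a control kernel $c(t-s)=\mu([0,t-s])$, where $\mu$ is a finite signed measure. The players observe all states and use path-dependent strategies of linear growth. The answer depends on
\[
\cI=\int_0^T\Big(\frac1t\log^+\frac1{|\mu|([0,t])}\Big)^{1/2}dt .
\]
First, suppose that $\cI=\infty$ and that the costs involve the state average. Then, for any number $N\ge2$ of players, a profile is sustainable if and only if it is an open-loop equilibrium on the last $2h$ units of time, where $h$ is the dead time of the kernel. If $h=0$, every profile is sustainable, including the social optimum. Second, suppose that $\cI<\infty$ and that $\mu$ is infinitely divisible up to an invertible factor. Then the outcome of a Lipschitz feedback is sustainable only if the feedback is an exact Nash equilibrium, and an affine decentralized control is sustainable as $N\to\infty$ only if it is an NCE control. Third, for such coupled costs and a small control delay $h>0$, the best approximate equilibria lose at most $O(h^3)$ against the social optimum, uniformly in $N$. At $h=0$ the loss stays away from zero for large $N$, unless the uncontrolled mean tracking error vanishes.
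\end{abstract}

\section{Introduction}

Mean field game theory \cite{HCM07,LL} replaces a large population of weakly coupled agents by one control problem and a consistency condition. The usual justification is that the resulting decentralized controls form an $\eps$-Nash equilibrium of the finite game, with $\eps$ small. These controls differ in general from the socially optimal ones \cite{HCM12}, and the difference is read as the price of selfish behavior.

Huang, Li and Wang \cite{HLW} carried out this program for the stochastic integral system
\begin{align}
x_i(t)={}&\varphi(t)+\int_0^tb(t,s)x_i(s)ds+\int_0^tf(t,s)x^N(s)ds\nonumber\\
&+\int_0^tc(t,s)u_i(s)ds+\int_0^t\sigma(t,s)dW_i(s),\label{sve}
\end{align}
where $x^N$ is the state average. Their theory treats differential equations, delay in the state and delay in the control in the same way. Under smallness conditions, a Fredholm-type NCE equation gives an $\eps$-Nash equilibrium with $\eps=O(N^{-1/2})$. Later work has given semi-explicit open-loop equilibria for singular kernels \cite{ANV}, and has covered controlled multiplicative noise \cite{FMP} and nonlinear coefficients \cite{F}. Finite games with delayed controls are solved in \cite{CFMS}.

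We ask the converse question for (\ref{sve}): \emph{for which control kernels does the $\eps$-Nash property restrict the behavior of the players at all?} For differential games on a finite horizon, with nondegenerate noise, compact action sets and bounded costs, Lacker \cite{L} proved that all limits of closed-loop approximate equilibria are weak mean field equilibria. Cooperative behavior is known to appear in long repeated games with observed actions \cite{R} and in ergodic games \cite{CR,TZ}. Here the horizon is fixed and the controls are hidden by Brownian noise. The costs are unbounded, however, so that rare and severe punishments are possible.

The idea of such punishments is due to Mirrlees \cite{Mi}: a large penalty on a far Gaussian tail gives an incentive at almost no expected cost. Holmstr\"om and Milgrom \cite{HM} showed that the scheme loses its force when the agent watches the output and controls its drift continuously. M\"uller \cite{Mu} showed that it works again if the agent can revise the control only at discrete times, however frequent. This is the closest earlier result that we know, and it is the principal--agent analogue of our finding for a pure delay. The speed of reaction also matters in repeated games \cite{AMP,SS}, and contracts with lasting effects of effort or with Volterra dynamics are studied in \cite{S,AV}. An integral system allows a whole range of reaction speeds between an instant response and none. To our knowledge, the boundary between the two behaviors has not been located before.

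We locate it for $\sigma\equiv1$ and $c(t,s)=\mu([0,t-s])$, in terms of the integral $\cI$ in the abstract. Firstly, when $\cI=\infty$ and the costs involve $x^N$, we describe all sustainable profiles for every $N\ge2$ (Theorem \ref{thm:folk}). A dead time is not needed. The lag caused by heat conduction through a slab already makes every profile sustainable. Secondly, when $\cI<\infty$ and $\mu$ is infinitely divisible up to an invertible factor, we show that a player can escape every penalty of small expectation (Lemma \ref{lem:escape}). This gives a converse to the $\eps$-Nash theorem of \cite{HLW} within the class of affine decentralized controls, with no smallness condition (Theorem \ref{thm:rigid}). Thirdly, we deduce when the social optimum can be approached (Theorem \ref{thm:loss}).

The form of $\cI$ can be guessed as follows. A statistical test weights the noise by $\theta(r)$ at time $r$ before the test closes. Its incentive per unit of expected penalty is $\int\theta$. At time $r$ before closing, the paths that are heading for a penalty have probability about $\exp(-\frac12\int_r^\infty\theta^2)$. To change the result, a player then needs a control of size about $1/|\mu|([0,r])$. Escape is therefore too expensive if $\int_r^\infty\theta^2\le\log^+(1/|\mu|([0,r]))$ for all $r$. Under this constraint, $\int\theta$ can be made arbitrarily large exactly when $\cI=\infty$.

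Section 2 formulates the game and defines sustainability. Section 3 proves the three theorems. Section 4 applies them to differential equations, delay equations and distributed lags. Section 5 lists what remains open.

\section{Problem formulation}

Fix $T>0$. We write $\|\cdot\|$ and $\ip\cdot\cdot$ for the norm and inner product of $L^2(0,T)$, and $\nm{u}^2=\E\|u\|^2$ for a process $u$. Let $\mathcal C^d$ be the space of continuous paths $y:[0,T]\to\mathbb R^d$ with $y(0)=0$, and put $|y|_t=\sup_{s\le t}|y(s)|$. Let $\HH^d$ be the Hilbert space of real progressive functionals on $\mathcal C^d$ with $\nm U<\infty$ under Wiener measure. Functions are extended by zero outside $[0,T]$. For a measure, $\|\cdot\|$ is the total variation on $[0,T]$. A superscript $N$ denotes an average over the players, and $C$ denotes a constant that may vary.

Let $\varphi,b,f$ be bounded Borel functions and let $\mu$ be a finite signed measure on $[0,T]$. Put
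\[
c(t)=\mu([0,t]),\qquad (Ku)(t)=\int_0^tc(t-s)u(s)ds=\int_0^t(\mu*u)(s)ds .
\]
Thus $\mu$ is the distribution of the lag between a control and its effect on the drift. The state and the cost of player $i$, $1\le i\le N$, are
\begin{gather}
x_i=\varphi+\mathbf bx_i+\mathbf fx^N+Y_i,\qquad Y_i=W_i+Ku_i,\label{state}\\
\cJ_i(u)=\E\big[\|x_i-\gamma x^N-\eta\|^2+R\|u_i\|^2\big].\label{cost}
\end{gather}
Here $\mathbf b,\mathbf f$ are the Volterra operators with kernels $b,f$, the numbers $R>0,\gamma,\eta$ are constants, and $W$ is an $N$-dimensional Brownian motion. We use (\ref{cost}) on any filtered space on which $W$ is a Brownian motion and $u$ is progressive and square integrable. Define
\[
m(t)=|\mu|([0,t]),\qquad h=\inf\{t:m(t)>0\},\qquad \ell(t)=\log^+\frac1{m(t)},\qquad
\cI=\int_0^T\sqrt{\frac{\ell(t)}t}\,dt .
\]
We assume $h<T$ and call $h$ the dead time. If $h>0$, then $\cI=\infty$.

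Let $A=(I-\mathbf b)^{-1}$ and $A_1=(I-\mathbf b-\mathbf f)^{-1}$. Each is the identity plus a Volterra operator with bounded resolvent kernel. Since $x^N=A_1(\varphi+Y^N)$ and $x_i-x^N=A(Y_i-Y^N)$, the tracking error $e_i=x_i-\gamma x^N-\eta$ is
\begin{equation}\label{error}
e_i=e^0+AY_i+BY^N,\qquad e^0=(1-\gamma)A_1\varphi-\eta,\qquad B=(1-\gamma)A_1-A .
\end{equation}
The operator $B+\gamma I$ has a bounded Volterra kernel, so $B$ is invertible if $\gamma\ne0$. It follows from (\ref{error}) that
\begin{equation}\label{basic}
\big|\cJ_i(u)^{1/2}-\cJ_i(u')^{1/2}\big|\le C\nm{u-u'},\qquad \sup_t\E|e_i(t)|^2\le C(1+\nm u^2).
\end{equation}

The processes $x$ and $Y$ determine each other causally, so we write state feedbacks as functionals of $Y$. A \emph{strategy} is a real progressive functional on $\mathcal C^N$ with $|\alpha_i(t,y)|\le C(1+|y|_t)$, where $C$ may depend on the strategy. For a profile $\alpha=(\alpha_1,\dots,\alpha_N)$, the equation $Y=W+K\alpha(Y)$ has a weak solution, unique in law, by Girsanov's theorem and the Bene\v s criterion (see \cite[Corollary 3.5.16 and Section 5.3]{KS}). Its law $\PP^\alpha$ on $\mathcal C^N$ is equivalent to Wiener measure. Under $\PP^\alpha$, the process $W^\alpha=Y-K\alpha(Y)$ is a Brownian motion in the completed canonical filtration, all martingales are continuous, and $|Y|_T$ has all moments. Let $J_i(\alpha)$ be the cost (\ref{cost}) of $u=\alpha(Y)$ under $\PP^\alpha$.

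\begin{definition}
A profile $\alpha$ is an $\eps$-Nash equilibrium if $J_i(\alpha)\le J_i(\beta,\alpha_{-i})+\eps$ for all $i$ and all strategies $\beta$. It is a Nash equilibrium if this holds with $\eps=0$.
\end{definition}

\begin{definition}
A control profile $U\in(\HH^N)^N$ is sustainable if there are $\eps_n\to0$ and $\eps_n$-Nash equilibria $\alpha^n$ of the $N$-player game with
\[
\E^{\alpha^n}\|\alpha^n-U(W^{\alpha^n})\|^2\to0 .
\]
A decentralized control $u\in\HH^1$ is asymptotically sustainable if there are $N_n\to\infty$, $\eps_n\to0$ and $\eps_n$-Nash equilibria $\alpha^n$ of the $N_n$-player games with
\[
\frac1{N_n}\sum_i\E^{\alpha^n}\|\alpha_i^n-u(W_i^{\alpha^n})\|^2\to0 .
\]
\end{definition}

For a square integrable process $z$ that is a functional of $W$, put $[z](t)=\E(z(t)\mid W(s),s\le t)$. Then $\E\ip zw=\E\ip{[z]}w$ for every square integrable $w$ that is progressive in a filtration in which $W$ is a Brownian motion. For $U\in(\HH^N)^N$ with tracking errors $e_i$, let
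\[
g_i^U=RU_i+[K^*(A+B/N)^*e_i]\in\HH^N .
\]
The map $U\mapsto g_i^U$ is affine and continuous. If $\mathbf 1_i$ is the $i$th unit vector, then for all such $w$,
\begin{equation}\label{expand}
\cJ_i(U+w\mathbf 1_i)=\cJ_i(U)+2\E\ip{g_i^U}w+\nm{(A+B/N)Kw}^2+R\nm w^2 .
\end{equation}

Finally, the limiting problem of \cite[Section 3.1]{HLW} for a deterministic function $a$ is to minimize
\[
\overline J_a(u)=\nm{A(\varphi+\mathbf fa+W_1+Ku)-\gamma a-\eta}^2+R\nm u^2,\qquad u\in\HH^1,
\]
and the NCE equation derived there reads
\begin{equation}\label{nce}
a=A(\varphi+\mathbf fa)-R^{-1}AK(AK)^*\big((1-\gamma)a-\eta\big).
\end{equation}
An \emph{NCE control} is the minimizer of $\overline J_a$ for a solution $a$ of (\ref{nce}).

\section{Sustainable controls and asymptotic equilibrium analysis}

We shall use Titchmarsh's convolution theorem \cite{T}: if $g_1,g_2$ are integrable and $g_1*g_2=0$ a.e.\ on $[0,L]$, then there are $L_1,L_2\ge0$ with $L_1+L_2\ge L$ such that $g_j=0$ a.e.\ on $[0,L_j]$.

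\subsection{The divergent case}

We first choose the weight of the test.

\begin{lemma}\label{lem:weight}
Suppose $\cI=\infty$. For all $\lambda,\eps>0$ there are $\delta\in(0,\eps\wedge T)$ and a step function $\theta\ge0$, vanishing outside $(0,\delta]$, such that $\int\theta=1/\lambda$ and
\[
\omega:=\int_0^\delta|(\lambda\theta*\mu)(r)|F(r)dr\le\eps,\qquad\text{where }F(r)=\exp\Big(\frac12\int_r^\infty\theta^2\Big).
\]
\end{lemma}

\begin{proof}
If $h>0$, take $\delta<h$ and $\theta$ constant on $(0,\delta]$. Then $\omega=0$.

Let $h=0$. Then $\ell$ is finite on $(0,T]$, and $m(0+)=0$ because $\cI=\infty$. Choose $\delta$ so small that $m(\delta)\le1$ and $2\sqrt{m(\delta)}\le\eps$. Put $r_j=2^{-j}\delta$ and $\ell_j=\ell(r_j)$ for $j\ge0$, and $\ell_{-1}=0$. Define
\[
\theta^*=\sqrt{(\ell_j-\ell_{j-1})/r_{j+1}}\quad\text{on }(r_{j+1},r_j].
\]
For $r$ in this interval, $\int_r^\delta(\theta^*)^2\le\ell_j\le\ell(r)$. Since $\ell$ is nonincreasing and $\sqrt{\ell_j}\le\sum_{k\le j}\sqrt{\ell_k-\ell_{k-1}}$,
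\[
\infty=\int_0^\delta\sqrt{\ell(t)/t}\,dt\le C\sum_j\sqrt{r_{j+1}\ell_j}\le C\sum_k\sqrt{r_{k+1}(\ell_k-\ell_{k-1})}=C\int_0^\delta\theta^* .
\]
Hence $\theta=\theta^*1_{(r',\delta]}$ has integral $1/\lambda$ for some $r'>0$. The function $F$ is nonincreasing, $F\le m^{-1/2}$ on $(0,\delta]$, and $\lambda\theta$ is a probability density. Therefore
\[
\omega\le\int_{(0,\delta]}F\,d|\mu|\le\int_{(0,\delta]}m^{-1/2}dm\le2\sqrt{m(\delta)}\le\eps .
\]
\end{proof}

The next lemma gives a penalty that costs almost nothing to a player who complies, and that rules out every deviation with a visible effect. The deviation may react to the noise.

\begin{lemma}\label{lem:test}
Suppose $\cI=\infty$, and let $S\in(0,T]$ and $C_0,\eps>0$. There is a bounded continuous functional $\xi\ge0$ of a real path on $[0,S]$ with the following properties. If $W$ is a real Brownian motion on any filtered space, then $\E\xi(W)\le\eps$, and for every progressive $w$,
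\[
\nm w^2\le C_0\ \text{ and }\ \E\xi(W+Kw)\le C_0\quad\Longrightarrow\quad\E|Kw|_S\le\eps .
\]
\end{lemma}

\begin{proof}
Choose $Q>0$ with $(C_0+2)/Q\le\eps/2$, and then $\lambda>0$ with $2\lambda S\le\eps$ and $\lambda Q^2S\le1$. Take $\theta,\delta,\omega$ from Lemma \ref{lem:weight} such that
\begin{equation}\label{small}
3\omega\sqrt{TC_0}+\|\mu\|\sqrt{\delta C_0}\le\eps/2 .
\end{equation}
For a path $z$ define
\[
\cE_t^\pm(z)=\exp\Big(\pm\int_0^t\theta(t-s)dz(s)-\frac12\int_0^t\theta^2\Big),\qquad
\xi_0(z)=\lambda\int_0^S\big(\cE_t^+(z)+\cE_t^-(z)\big)dt .
\]
The integrals against $dz$ are finite sums, so $\xi_0$ is continuous. Also $\E\xi_0(W)=2\lambda S\le\eps$. Below, $\cE_t^\pm$ means $\cE_t^\pm(W)$.

Let $\nm w^2\le C_0$, and put $\rho=\lambda\theta$, $\kappa=\rho*\mu$ and $y=\kappa*w$. Then $\cE_t^\pm(W+Kw)=\cE_t^\pm e^{\pm y(t)/\lambda}$. The inequality $e^s\ge Qs^+-Q^2/2$ gives
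\begin{equation}\label{Theta}
\xi_0(W+Kw)\ge\Theta:=Q\int_0^S\big(\cE_t^+y(t)^++\cE_t^-y(t)^-\big)dt-\frac{Q^2}2\xi_0(W).
\end{equation}
Write $y=y_0+y_1$, where $y_1(t)=\int_0^\delta\kappa(r)w(t-r)dr$. The variable $y_0(t)$ is $\cF_{(t-\delta)^+}$-measurable, and $\cE_t^\pm$ has mean one and is independent of this $\sigma$-field. Hence
\[
\E\big[\cE_t^+y(t)^++\cE_t^-y(t)^-\big]\ge\E|y(t)|-\E\big[(1+\cE_t^++\cE_t^-)|y_1(t)|\big].
\]
The $L^2(\Omega)$ norm of $\E(\cE_t^\pm\mid\cF_{t-r})$ is at most $F(r)$, so
\[
\E\big[\cE_t^\pm|y_1(t)|\big]\le\int_0^\delta|\kappa(r)|F(r)\big(\E|w(t-r)|^2\big)^{1/2}dr .
\]
The same bound holds for $\E|y_1(t)|$, since $F\ge1$. Integration in $t$ yields
\begin{equation}\label{ETheta}
\E\Theta\ge Q\Big(\E\int_0^S|y|-3\omega\sqrt{TC_0}\Big)-1 .
\end{equation}

We now truncate. We have $\Theta\le X\|w\|$, where $X=Q\|\mu\|\,\|\cE^++\cE^-\|_{L^2(0,S)}$ has all moments and does not depend on $w$. By H\"older's inequality,
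\[
\E(\Theta-n)^+\le n^{-1/2}\E(X\|w\|)^{3/2}\le n^{-1/2}(\E X^6)^{1/4}C_0^{3/4}.
\]
Fix $n$ such that the right side is at most one, and put $\xi=\xi_0\wedge n$. If $\E\xi(W+Kw)\le C_0$, then (\ref{Theta}) gives $\E\Theta\le C_0+1$. By (\ref{ETheta}),
\[
\E\int_0^S|y|\le\eps/2+3\omega\sqrt{TC_0}.
\]
Finally, $\int_0^ty=(\rho*Kw)(t)$ and $|Kw(t)-Kw(t-r)|\le\sqrt r\,\|\mu\|\|w\|$. Thus $|Kw|_S\le\int_0^S|y|+\sqrt\delta\,\|\mu\|\|w\|$, and (\ref{small}) completes the proof.
\end{proof}

Call a functional \emph{simple} if it is a finite sum of terms $V^k1_{(t_k,t_{k+1}]}$, where $t_{k+1}<T-h$ and $V^k$ is a bounded Lipschitz function of the path on $[0,t_k]$. Simple functionals are dense among the elements of $\HH^N$ that vanish after $T-h$. For simple $\chi$, put $\chi^\sharp=[\int\chi(\cdot+r)\mu(dr)]$, so that $\E\ip{\chi^\sharp}w=\E\ip\chi{\mu*w}$. Let
\[
I_h=(T-2h,T]\cap[0,T].
\]
This interval is empty when $h=0$.

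\begin{lemma}\label{lem:dense}
Every $g\in\HH^N$ that vanishes on $I_h$ is a limit of functionals $\chi^\sharp$ with $\chi$ simple.
\end{lemma}

\begin{proof}
Let $w\in\HH^N$ be orthogonal to all $\chi^\sharp$. Then almost surely $\mu*w=0$ a.e.\ on $[0,T-h]$, and so $c*w=0$ there. The function $c$ does not vanish a.e.\ on $[0,L]$ for any $L>h$. By Titchmarsh's theorem, $w=0$ a.e.\ outside $I_h$. Hence $w$ is orthogonal to $g$.
\end{proof}

We can now characterize the sustainable profiles.

\begin{theorem}\label{thm:folk}
Suppose $\cI=\infty$, $\gamma\neq0$ and $N\ge2$. A profile $U\in(\HH^N)^N$ is sustainable if and only if
\begin{equation}\label{endgame}
g_i^U=0\quad\text{on }I_h,\qquad1\le i\le N,
\end{equation}
that is, if and only if no player can lower $\cJ_i(U)$ by changing the process $U_i$ on $I_h$ alone. In particular, if $h=0$, then every profile is sustainable. The approximating equilibria can be chosen bounded.
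\end{theorem}

\begin{proof}
\emph{Step 1: necessity.} Let $\alpha$ be a profile and let $v\in\HH^N$ be bounded and vanish outside $I_h$. Write $\tilde v(y)=v(W^\alpha(y))$. Then $K\tilde v=0$ on $[0,T-h]$. Moreover, for any $u$, the function $Ku$ depends only on the restriction of $u$ to $[0,T-h]$. Under $\PP^\alpha$, the process $Y'=Y+K\tilde v(Y)\mathbf 1_i$ therefore satisfies $K\alpha(Y')=K\alpha(Y)$ and $K\tilde v(Y')=K\tilde v(Y)$. Define the strategy
\[
\beta(t,y)=(\alpha_i+\tilde v)\big(t,y-K\tilde v(y)\mathbf 1_i\big).
\]
Then $\beta(Y')=\alpha_i(Y)+\tilde v(Y)$, and $Y'$ solves the state equation of $(\beta,\alpha_{-i})$ with noise $W^\alpha$. Hence $J_i(\beta,\alpha_{-i})=\cJ_i(\alpha(Y)+v(W^\alpha)\mathbf 1_i)$. We apply this to equilibria that sustain $U$ and use (\ref{basic}), obtaining $\cJ_i(U+v\mathbf 1_i)\ge\cJ_i(U)$. By (\ref{expand}), this implies (\ref{endgame}).

\emph{Step 2: the strategies.} Assume (\ref{endgame}) and fix $\eps\in(0,1)$. Since $K^*z=0$ on $(T-h,T]$ for every $z$, the profile $U$ vanishes there. Choose a simple profile $V$ and, by Lemma \ref{lem:dense}, simple functionals $\chi_i$ with
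\[
\nm{V-U}\le\eps,\qquad\nm{g_i^U-\chi_i^\sharp}\le\eps .
\]
Constants denoted by $C_1$ may depend on $V$ and the $\chi_i$, but not on the later choices. Let $S\in(0,T-h)$ exceed all the times that occur in $V$ and the $\chi_i$.

For $t\in(S,T]$ we have $(\mu*1_{(S,T-h]})(t)=\mu([0,t-S))$. This function is not a.e.\ zero, because $T-S>h$. As $B$ is invertible, there is a multiple $\psi$ of $1_{(S,T-h]}$ for which
\[
\Delta=(1-1/N)BK\psi\quad\text{satisfies}\quad\|\Delta\|=1 .
\]
Note that $\Delta=0$ on $[0,S+h]$. Let $\xi$ be given by Lemma \ref{lem:test} for this $S$, a constant $C_0$ and an accuracy $\eps'\in(0,1)$. Both are specified below.

For $y\in\mathcal C^N$, the equation $Z=y-KV(Z)$ determines $Z$ on $[0,S]$ causally, by recursion over the time grid of $V$. Define the bounded strategies
\[
\alpha_j(t,y)=V_j(t,Z)+\psi(t)\sqrt\Xi,\qquad\Xi=\sum_{l=1}^N\xi(Z_l).
\]
Under $\PP^\alpha$ we have $Z=W^\alpha$ on $[0,S]$, so $\E^\alpha\Xi\le N\eps'$. Therefore
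\begin{equation}\label{onpath}
\E^\alpha\|\alpha-V(W^\alpha)\|^2\le N^2\|\psi\|^2\eps' .
\end{equation}

\emph{Step 3: deviations.} Suppose player $i$ uses $\beta$. We may assume $J_i(\beta,\alpha_{-i})\le\cJ_i(V)+1$. Work under the law of $(\beta,\alpha_{-i})$, with Brownian motion $W$. Put $w=\beta-V_i(Z)$ and $\tilde u=V(Z)+w\mathbf 1_i$, and let $\tilde e_i$ be the tracking error produced by $\tilde u$. Then
\[
Z=W+Kw\,\mathbf 1_i\ \text{ on }[0,S],\qquad e_i=\tilde e_i+\sqrt\Xi\,\Delta .
\]
The bound on the cost gives $\nm w^2\le C_1$. Together with (\ref{basic}), it also gives
\[
\E\xi(Z_i)\le\E\Xi=\nm{e_i-\tilde e_i}^2\le C_1 .
\]
These bounds do not depend on $S$ or $\xi$, and we take $C_0$ to be the larger of them. Lemma \ref{lem:test} yields $\E|Kw|_S\le\eps'$. Since $V$ and $\chi_i$ are simple, it follows that
\[
\nm{V(Z)-V(W)}^2\le C_1\eps',\qquad|\E\ip{\chi_i(W)}{\mu*w}|\le C_1\eps' .
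\]
We discard the tracking cost on $(S+h,T]$, outside which $e_i=\tilde e_i$. By (\ref{basic}),
\[
J_i(\beta,\alpha_{-i})\ge\cJ_i(\tilde u)-C_1(T-h-S)\ge\cJ_i(V(W)+w\mathbf 1_i)-C_1\big(T-h-S+\sqrt{\eps'}\big).
\]
Also $\nm{g_i^V-\chi_i^\sharp}\le C\eps$, where $C$ depends only on the data of the game. So (\ref{expand}) gives
\[
\cJ_i(V(W)+w\mathbf 1_i)\ge\cJ_i(V)-C\eps\nm w-C_1\eps'+R\nm w^2\ge\cJ_i(V)-C\eps^2-C_1\eps' .
\]
Now choose $S$ close to $T-h$, and then $\eps'$ small. By (\ref{onpath}) and (\ref{basic}), we obtain
\[
J_i(\beta,\alpha_{-i})\ge\cJ_i(V)-C\eps,\qquad J_i(\alpha)\le\cJ_i(V)+\eps,\qquad\E^\alpha\|\alpha-U(W^\alpha)\|^2\le4\eps^2 .
\]
Since $\eps$ is arbitrary, $U$ is sustainable.
\end{proof}

\begin{remark}
The interval $I_h$ has length $2h$ because a deviation needs time $h$ to become visible, and a punishment needs time $h$ to act. Step 3 applies to every square integrable progressive deviation, not only to strategies of linear growth. The hypothesis $\cI=\infty$ enters only through the conclusion of Lemma \ref{lem:weight}.
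\end{remark}

\subsection{The convergent case}

In this subsection we make the following assumption.

\medskip
\noindent\textbf{(H)} On $[0,T]$ we have $\mu=\nu*\mu_0$, where $\mu_0$ is an infinitely divisible probability measure on $[0,\infty)$ and $\nu$ is a finite signed measure on $[0,T]$ with $\nu(\{0\})\neq0$.
\medskip

Such a $\nu$ has a convolution inverse of finite variation on $[0,T]$. Indeed, $\int_{(0,T]}e^{-zt}|\nu|(dt)<|\nu(\{0\})|$ for large $z$, so the Neumann series converges in this weighted norm. By the L\'evy--Khintchine formula (see \cite{SSV}),
\[
\Phi(z):=-\log\int e^{-zt}\mu_0(dt)=h_0z+\int_0^\infty(1-e^{-zs})\Pi(ds),
\]
where $h_0\ge0$ and $\int(s\wedge1)\Pi(ds)<\infty$. We split $\mu$ into a part that can be inverted at a known cost and a part with a short mean lag.

\begin{lemma}\label{lem:factor}
Suppose (H) holds. Then $\cI<\infty$ if and only if $\int_1^\infty\Phi(z)z^{-3/2}dz<\infty$. In this case there are, for $k\ge0$, invertible finite signed measures $p_k$ on $[0,T]$ and probability measures $q_k,\pi_k$ on $[0,\infty)$ such that, on $[0,T]$,
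\[
\mu=q_k*p_k,\qquad p_{k+1}=\pi_k*p_k,\qquad\|p_k^{-1}\|\le C\exp(2^{k+1}),
\]
and the means $d_k$ of $q_k$ satisfy $\sum_k\sqrt{2^kd_k}<\infty$.
\end{lemma}

\begin{proof}
Since $\nu$ and $\nu^{-1}$ are finite, $m(t)$ and $\mu_0([0,t])$ are comparable on $[0,T]$. We may therefore replace $\ell$ by $\ell_*(t)=-\log\mu_0([0,t])$. Let $t(z)$ be the length of the interval $\{t>0:\ell_*(t)>zt\}$. Then
\[
\int_0^T\sqrt{\ell_*(t)/t}\,dt=\frac12\int_0^\infty z^{-1/2}\big(t(z)\wedge T\big)dz .
\]
For $t>t(z)$ we have $\Phi(z)\le zt+\ell_*(t)\le2zt$. For $t=(\Phi(z)+1)/z$, the inequality $e^{-\Phi(z)}\le\mu_0([0,t])+e^{-zt}$ gives $\ell_*(t)\le\Phi(z)+1=zt$. Thus
\[
\Phi(z)/(2z)\le t(z)\le(\Phi(z)+1)/z,
\]
which proves the equivalence.

Assume the integrals are finite. Then $h_0=0$. For a finite measure $\Pi'\ge0$ of mass $s$, the compound Poisson law $e^{-s}\sum_n\Pi'^{*n}/n!$ has the inverse $e^{s}\sum_n(-\Pi')^{*n}/n!$, of variation at most $e^{2s}$. If $\Pi$ is finite, take $p_k=\mu$ and $q_k=\pi_k=\delta_0$.

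Otherwise $\Phi$ is unbounded, and we define $z_k$ by $\Phi(z_k)=2^k$. The measures $\Pi_k(ds)=(1-e^{-z_ks})\Pi(ds)$ increase with $k$ and have mass $2^k$. Let $p_k$ be the convolution of $\nu$ with the compound Poisson law of $\Pi_k$. Let $\pi_k$ and $q_k$ be the driftless infinitely divisible laws with L\'evy measures $\Pi_{k+1}-\Pi_k$ and $\Pi-\Pi_k$. Concavity of $\Phi$ gives $d_k=\Phi'(z_k)\le2^k/z_k$ and $z_{k+1}\ge2z_k$. Hence
\[
\sum_k\sqrt{2^kd_k}\le\sum_k\frac{\Phi(z_k)}{\sqrt{z_k}}\le2\sum_k\int_{z_k}^{2z_k}\Phi(z)z^{-3/2}dz<\infty .
\]
\end{proof}

The next lemma is the counterpart of Lemma \ref{lem:test}. It says that a bounded deviation can be corrected, on an unlikely event, so that a penalty of small expectation stays small. Consider a filtered space with the usual conditions, trivial $\cF_0$ and only continuous martingales, carrying a real Brownian motion $W_1$. For bounded progressive $v$, put
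\[
L_t^v=\exp\Big(\int_0^t\mu*v\,dW_1-\frac12\int_0^t|\mu*v|^2ds\Big).
\]

\begin{lemma}\label{lem:escape}
Suppose (H) holds and $\cI<\infty$. For every $D>0$ there is a constant $C$, depending only on $D,\mu,T$, with the following property. Let $v$ be progressive with $|v|\le D$, and let $\xi\in L^2(\cF_T)$ satisfy $\xi\ge0$ and $\E\xi\le1$. Then there is a bounded progressive $v'$ such that
\[
|\mu*v'|\le C,\qquad\PP(v'\not\equiv v)\le\E\xi,\qquad\E\big[L_T^{v'}\big(\xi+\|v'-v\|^2\big)\big]\le C\sqrt{\E\xi}.
\]
\end{lemma}

\begin{proof}
We may assume $\E\xi>0$. For $k\ge0$, let
\[
M_t=\E(\xi\mid\cF_t),\qquad s_k=\exp(10\cdot2^k),\qquad\tau_k=\inf\{t:M_t\ge s_k\}\wedge T .
\]
Then $\PP(\tau_k<T)\le\E\xi/s_k$. Fix $n$ with $\E[\xi^2;\tau_n<T]\le\E\xi$.

\emph{Step 1: the correction.} Starting from $v_{-1}=v$, define
\[
w_k=(p_k*v_{k-1})1_{[0,\tau_k]},\qquad v_k=p_k^{-1}*w_k,\qquad0\le k\le n,
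\]
and put $v'=v_n$ and $L=L^{v'}$. Thus, from time $\tau_k$ on, the control $v_k$ holds the output of the filter $p_k$ at zero. By causality, $v_k=v_{k-1}$ on $[0,\tau_k]$. In particular, $v'=v$ on the event $\{\tau_0=T\}$, and $v'=v_k$ on $[0,\tau_{k+1}]$ for $k<n$.

We have $|w_0|\le D':=D\|p_0\|$ and $w_{k+1}=(\pi_k*w_k)1_{[0,\tau_{k+1}]}$. Since $\pi_k$ is a probability measure, $|w_k|\le D'$ for all $k$. Hence $|v_k|\le C\exp(2^{k+1})$. Moreover, $\mu*v_k=q_k*w_k$ is bounded by $D'$, and by $D'q_k([t-\tau_k,\infty))$ at times $t>\tau_k$. It follows that $\E L_T^2\le C$ and
\begin{equation}\label{stage}
\int_{\tau_k}^{\tau_{k+1}}|\mu*v'|^2dt\le D'^2d_k,\qquad k<n .
\end{equation}
If $k$ is the last index in $\{0,\dots,n\}$ with $\tau_k<T$, then $v'=v_k$. By the Cauchy--Schwarz inequality,
\[
\E\big[L_T\|v'-v\|^2\big]\le C\sum_k\exp(2^{k+2})\sqrt{\E\xi/s_k}\le C\sqrt{\E\xi}.
\]

\emph{Step 2: the penalty.} Let $k<n$. On $\{\tau_k<T\}$, put $X=M_{\tau_{k+1}}/M_{\tau_k}$ and $X'=L_{\tau_{k+1}}/L_{\tau_k}$. Since $M$ is continuous and $s_{k+1}=s_k^2$, we have $0\le X\le s_k$ and $\E(X\mid\cF_{\tau_k})=1$. For $p>1$, (\ref{stage}) gives
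\[
\E(X'^p\mid\cF_{\tau_k})\le\exp\big(p(p-1)D'^2d_k/2\big).
\]
H\"older's inequality then yields
\[
\E(XX'\mid\cF_{\tau_k})\le s_k^{1/p}\exp\big((p-1)D'^2d_k/2\big)\le\exp\big(C\sqrt{2^kd_k}\big)
\]
for $p=1+\sqrt{2^k/d_k}$. If $d_k=0$, then $X'=1$ and the last bound is immediate. On $\{\tau_k=T\}$ we have $\tau_{k+1}=\tau_k$. Therefore
\[
\E[L_{\tau_n}M_{\tau_n}]\le\exp\Big(C\sum_k\sqrt{2^kd_k}\Big)\E[L_{\tau_0}M_{\tau_0}]\le C\sqrt{s_0\E\xi},
\]
where we used Lemma \ref{lem:factor} and $\E M_{\tau_0}^2\le s_0\E\xi$. Finally,
\[
\E[L_T\xi]\le\E[L_{\tau_n}M_{\tau_n}]+\E[L_T\xi;\tau_n<T]\le C\sqrt{\E\xi}.
\]
\end{proof}

The constant does not depend on the filtration, and hence not on the number of players. This lets us pass to the limit in the equilibrium inequality.

\begin{lemma}\label{lem:limit}
Suppose (H) holds and $\cI<\infty$. Let $U\in\HH^d$, and let $\Psi$ be a functional on $\mathcal C^d$ that is square integrable under Wiener measure, with $R\|U\|^2\le\Psi$. Let $\alpha^n$ be $\eps_n$-Nash equilibria of games with $N_n\ge d$ players, where $\eps_n\to0$. Denote by $W^n$ the first $d$ components of $W^{\alpha^n}$, and put $\zeta_n=\|e_1\|^2+R\|\alpha_1^n\|^2$. Assume that
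\[
\xi_n=\|\alpha_1^n-U(W^n)\|^2+|\zeta_n-\Psi(W^n)|
\]
satisfies $\E^{\alpha^n}\xi_n\to0$. Then, under Wiener measure, for every bounded $v\in\HH^d$,
\begin{equation}\label{ic}
\E\big[L_T^v\big(\Psi+2R\ip Uv+R\|v\|^2\big)\big]\ge\E\Psi .
\end{equation}
\end{lemma}

\begin{proof}
For large $n$, apply Lemma \ref{lem:escape} under $\PP^{\alpha^n}$ to $\xi_n$ and $v(W^n)$. We obtain a bounded process $v_n'$ and its density $L^n$ at time $T$. After a change on a $dt\otimes d\PP^{\alpha^n}$-null set, $\alpha_1^n+v_n'$ is a strategy. By Girsanov's theorem,
\[
J_1(\alpha_1^n+v_n',\alpha^n_{-1})=\E^{\alpha^n}\big[L^n\big(\zeta_n+2R\ip{\alpha_1^n}{v_n'}+R\|v_n'\|^2\big)\big].
\]
The variables $L^n$ are bounded in $L^4$, and $\E^{\alpha^n}[L^n(\xi_n+\|v_n'-v(W^n)\|^2)]\to0$. So the right side equals
\[
\E^{\alpha^n}\big[L^n\big(\Psi+2R\ip Uv+R\|v\|^2\big)(W^n)\big]+o(1).
\]
Moreover, $L^n=L_T^v(W^n)$ outside an event of probability tending to zero, so $L^n-L_T^v(W^n)\to0$ in $L^2$. The cost of the deviation thus converges to the left side of (\ref{ic}). It is at least $J_1(\alpha^n)-\eps_n$, which converges to $\E\Psi$.
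\end{proof}

Call a profile $\alpha$ \emph{Lipschitz} if $|\alpha(t,y)-\alpha(t,y')|\le C|y-y'|_t$. The map $y\mapsto y-K\alpha(y)$ then has a causal Lipschitz inverse, by Picard iteration. Hence $\alpha(Y)=U^\alpha(W^\alpha)$ for a profile $U^\alpha$ of linear growth, which we call the outcome of $\alpha$. Call $u\in\HH^1$ \emph{affine} if
\[
u(t)=u^0(t)+\int_0^tu^1(t,s)dW_1(s)
\]
with deterministic square integrable $u^0,u^1$. The main result of this subsection follows.

\begin{theorem}\label{thm:rigid}
Suppose (H) holds and $\cI<\infty$.

(i) The outcome of a Lipschitz profile $\alpha$ is sustainable if and only if $\alpha$ is a Nash equilibrium.

(ii) Every asymptotically sustainable affine control is an NCE control.
\end{theorem}

In both parts only the limit is assumed to be Lipschitz or affine. The approximating equilibria are arbitrary.

\medskip
\begin{proof}
(i) A Nash equilibrium sustains its own outcome. Conversely, let $U^\alpha$ be sustainable. By relabeling, it suffices to consider player 1. Apply Lemma \ref{lem:limit} with $d=N$ and $U=U_1^\alpha$, and with $\Psi$ the realized cost of player 1 under $U^\alpha$. Its hypotheses follow from (\ref{error}) and the linear growth of $U^\alpha$. By Girsanov's theorem, (\ref{ic}) says that
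\[
J_1(\alpha_1+v(W^\alpha),\alpha_{-1})\ge J_1(\alpha).
\]
Every bounded progressive functional of $Y$ has the form $v(W^\alpha)$. For an arbitrary strategy $\beta$, the inequality therefore applies to $\beta^k=\alpha_1+(\beta-\alpha_1)1_{\{|y|_t\le k\}}$. The laws and the realized costs for $\beta^k$ and $\beta$ agree on $\{|Y|_T\le k\}$, and the fourth moments of $|Y|_T$ are bounded uniformly in $k$. Letting $k\to\infty$ gives $J_1(\beta,\alpha_{-1})\ge J_1(\alpha)$.

(ii) Let $u$ be affine and asymptotically sustained by $\alpha^n$. After relabeling the players, $\alpha_1^n-u(W_1^{\alpha^n})\to0$ in mean square. By the law of large numbers, $Y^{N_n}\to Ku^0$ in mean square. Put $a=A_1(\varphi+Ku^0)$, or equivalently
\begin{equation}\label{consistent}
a=A(\varphi+\mathbf fa+Ku^0).
\end{equation}
By (\ref{error}), the tracking error of player 1 differs from
\begin{equation}\label{elimit}
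e(u):=e^0+A(W_1+Ku)+BKu^0=A(\varphi+\mathbf fa+W_1+Ku)-\gamma a-\eta
\end{equation}
by a term that tends to zero in mean square. So Lemma \ref{lem:limit} applies with $d=1$, $U=u$ and $\Psi=\|e(u)\|^2+R\|u\|^2$. Here $\E\Psi=\overline J_a(u)$.

Let $\tilde v\in\HH^1$ be simple. Solve $W'=W_1-K\tilde v(W')$ by recursion, and put $v(W_1)=\tilde v(W')$. Under the measure with density $L_T^v$, the process $W'$ is a Brownian motion, and
\[
u(W_1)+v=(u+\Gamma\tilde v)(W'),\qquad W_1+Ku(W_1)=W'+K(u+\Gamma\tilde v)(W'),
\]
where
\[
(\Gamma z)(t)=z(t)+\int_0^tu^1(t,s)(\mu*z)(s)ds .
\]
Thus (\ref{ic}) reads $\overline J_a(u+\Gamma\tilde v)\ge\overline J_a(u)$. The operator $\Gamma-I$ has a square integrable Volterra kernel, so $\Gamma$ is invertible on $\HH^1$. Simple functionals are dense in $\HH^1$, because $\cI<\infty$ forces $h=0$. Hence $u$ minimizes $\overline J_a$, and
\begin{equation}\label{focnash}
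Ru+[(AK)^*e(u)]=0 .
\end{equation}
By (\ref{consistent}), $\E e(u)=(1-\gamma)a-\eta$. Taking expectations in (\ref{focnash}) and substituting for $u^0$ in (\ref{consistent}) gives (\ref{nce}).
\end{proof}

\subsection{The social cost}

Let $\mathcal V_N$ be the minimum of $\frac1N\sum_i\cJ_i(U)$ over $(\HH^N)^N$. The efficiency loss of the best approximate equilibria is
\[
\Lambda_N=\lim_{\eps\downarrow0}\ \inf\Big\{\frac1N\sum_iJ_i(\alpha):\alpha\text{ is an $\eps$-Nash equilibrium}\Big\}-\mathcal V_N,
\]
with the convention $\inf\emptyset=\infty$.

\begin{theorem}\label{thm:loss}
Suppose $\gamma\ne0$.

(i) If $h=0$ and $\cI=\infty$, then $\Lambda_N=0$ for all $N\ge2$.

(ii) There are $h_1,C>0$, depending only on $T,R,\gamma,\eta$ and on bounds for $\varphi,b,f,\|\mu\|$, such that $0\le\Lambda_N\le Ch^3$ for all $N\ge2$ whenever $0<h\le h_1$.

(iii) If (H) holds, $\cI<\infty$ and $\|e^0\|\ne0$, then $\liminf_{N\to\infty}\Lambda_N>0$.
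\end{theorem}

\begin{proof}
The average cost is strictly convex and coercive. Its minimizer $U^\circ$, with tracking errors $e_i$, satisfies
\begin{equation}\label{focsoc}
RU_i^\circ+[K^*(A^*e_i+B^*e^N)]=0 .
\end{equation}
By convexity, $U^\circ$ is also optimal in any larger filtration in which $W$ is a Brownian motion. Hence $\Lambda_N\ge0$. Part (i) now follows from Theorem \ref{thm:folk} and (\ref{basic}).

(ii) Write $\nm u_N^2=\frac1N\sum_i\nm{u_i}^2$. All constants in this part depend only on the quantities listed in (ii). Comparison with the zero control gives $\nm{U^\circ}_N\le C$, and so $\sup_t\frac1N\sum_i\E|e_i(t)|^2\le C$. By (\ref{focsoc}),
\[
g_i^{U^\circ}=[K^*B^*(e_i/N-e^N)].
\]
Since $|K^*z(t)|\le\|\mu\|\int_t^T|z|$, we obtain $\nm{1_{I_h}g^{U^\circ}}_N^2\le Ch^3$.

If the profile $w$ vanishes outside $I_h$, then $\nm{Kw}_N\le2h\|\mu\|\nm w_N$. Consequently
\[
\nm{g^{U^\circ+w}-g^{U^\circ}-Rw}_N\le Ch\nm w_N .
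\]
For small $h$, the contraction principle gives such a $w$ with $g^{U^\circ+w}=0$ on $I_h$ and $\nm w_N^2\le Ch^3$. The profile $U^\circ+w$ is sustainable by Theorem \ref{thm:folk}. By (\ref{focsoc}), its average cost exceeds $\mathcal V_N$ by at most $C\nm w_N^2$.

(iii) For $u\in\HH^1$, define $e(u)$ by the first expression in (\ref{elimit}), with $u^0=\E u$. Let $u^*$ be the unique minimizer of $\nm{e(u)}^2+R\nm u^2$. The projection onto the Wiener chaos of order at most one preserves adaptedness, commutes with $e(\cdot)$ and does not increase norms. So $u^*$ is affine. With $e^*=e(u^*)$ and $\bar e=\E e^*$, its optimality condition is
\begin{equation}\label{foclim}
Ru^*+[(AK)^*e^*]+K^*B^*\bar e=0 .
\end{equation}
Under the profile $U_i^*=u^*(W_i)$, independence gives
\[
\nm{e_i-e^*(W_i)}+\nm{e^N-\bar e}\le CN^{-1/2}.
\]
Let $\alpha$ be any profile and put $w=\alpha-U^*(W^\alpha)$. We expand the average cost around $U^*$. By (\ref{foclim}), the linear term is at most $CN^{-1/2}\nm w_N$ in absolute value. Hence
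\[
\frac1N\sum_iJ_i(\alpha)\ge\frac1N\sum_i\cJ_i(U^*)-\frac C{\sqrt N}\nm w_N+R\nm w_N^2\ge\mathcal V_N-\frac CN+\frac R2\nm w_N^2 .
\]
Suppose $\liminf\Lambda_N=0$. The last inequality shows that $u^*$ is asymptotically sustainable. By the proof of Theorem \ref{thm:rigid}(ii), it satisfies (\ref{focnash}). Comparison with (\ref{foclim}) gives $K^*B^*\bar e=0$. Since $h=0$, Titchmarsh's theorem in reversed time shows that $K^*$ is injective. As $B$ is invertible, $\bar e=0$. Taking expectations in (\ref{foclim}) gives $\E u^*=0$. Then $e^0=\bar e-(A+B)K\E u^*=0$, a contradiction.
\end{proof}

\section{Some special cases}

Throughout this section, $\gamma\ne0$ and $\|e^0\|\ne0$.

\subsection{Differential equations and delay in the state}

Consider
\[
dx_i(t)=\Big[a_0(t)x_i(t)+a_1(t)x_i(t-r)+\int_{t-r}^ta_2(t,s)x_i(s)ds+u_i(t)\Big]dt+dW_i(t),
\]
with bounded coefficients and a bounded deterministic initial segment. Integration gives (\ref{state}) with $\mu=\delta_0$. So (H) holds and $\cI=0$. Theorems \ref{thm:rigid} and \ref{thm:loss}(iii) apply, whatever the state delay $r$. They also apply to every $\mu$ with $\mu(\{0\})\neq0$, such as the lag $\delta_0-\delta_r$ of the lending model in \cite{CFMS}.

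\subsection{Delay in the control}

Consider
\[
dx_i(t)=\big[a_0(t)x_i(t)+u_i(t-h)\big]dt+dW_i(t),
\]
with $u_i=0$ at negative times. Here $\mu=\delta_h$. For $0<h<T/2$, Theorem \ref{thm:folk} imposes no optimality condition on $[0,T-2h]$. Theorem \ref{thm:loss} gives
\[
\lim_{h\downarrow0}\ \sup_{N\ge2}\Lambda_N(h)=0<\liminf_{N\to\infty}\Lambda_N(0).
\]
For all large $N$, the loss is therefore discontinuous at zero delay, although the operators $K$ for the delays $h$ and $0$ differ in norm by at most $h$.

\subsection{Distributed lags}

\emph{Fractional kernels.} Let $c(t)=t^p$ with $p>0$. On the half-line, the Laplace transform of $\mu$ is $\Gamma(p+1)(1+1/z)^p(1+z)^{-p}$. The last factor belongs to a gamma law. Expanding $(1+1/z)^p$ in powers of $1/z$ shows that it belongs to $\delta_0$ plus a locally bounded density. Thus (H) holds, and $\cI<\infty$. No power-law inertia is strong enough to make the loss vanish for large $N$.

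\emph{Cascades of first-order lags.} Suppose the control passes through exponential filters with time constants $t_n$, where $\sum t_n<\infty$. Then (H) holds with $\Phi(z)=\sum_n\log(1+t_nz)$. There is no dead time, because $\Phi(z)/z\to0$. Since
\[
\int_0^\infty\log(1+t_nz)z^{-3/2}dz=2\pi\sqrt{t_n},
\]
Lemma \ref{lem:factor} and Theorems \ref{thm:folk} and \ref{thm:loss} give the following criterion.

\begin{theorem}
Suppose $\gamma\neq0$ and $\|e^0\|\ne0$, and let $\mu$ be the lag of such a cascade. If $\sum\sqrt{t_n}=\infty$, then for all $N\ge2$ every profile is sustainable and $\Lambda_N=0$. If $\sum\sqrt{t_n}<\infty$, then $\liminf_{N\to\infty}\Lambda_N>0$.
\end{theorem}

For $t_n=n^{-p}$ with $p>1$, the first case occurs exactly when $p\le2$. The critical value $p=2$ gives the transfer function $\pi\sqrt z/\sinh(\pi\sqrt z)$ of heat conduction through a slab. In the same way, for the stable lags $\Phi(z)=z^p$ with $0<p<1$, we have $\cI=\infty$ exactly when $p\ge1/2$.

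\begin{remark}
Assumption (H) cannot simply be dropped from Theorem \ref{thm:loss}(iii). Let $c$ be a Lipschitz zigzag function with $|c'|=1$ a.e.\ and $|c(t)|\le\exp(-t^{-2})$. Then $m(t)=t$, so $h=0$ and $\cI<\infty$. However, for $\theta=(\lambda\delta)^{-1}1_{(0,\delta]}$ we have $\lambda\theta*\mu=c/\delta$ on $[0,\delta]$. Hence
\[
\omega\le\exp\big(-\delta^{-2}+(2\lambda^2\delta)^{-1}\big)\to0\quad\text{as }\delta\to0 .
\]
The conclusion of Lemma \ref{lem:weight} holds, and so every profile is sustainable for $N\ge2$.
\end{remark}

\section{Concluding remark}

For lags that satisfy (H) and have no dead time, and when $\gamma\ne0$ and $\|e^0\|\ne0$, one integral decides whether approximate equilibria of a large population can attain the social optimum. It involves only the behavior of the control kernel near the diagonal. When it diverges, the $\eps$-Nash property does not distinguish the NCE control from any other, and a selection must rest on further requirements, such as decentralized information or a common bound on the strategies.

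Three questions remain open. The equilibria of Theorem \ref{thm:folk} are approximately optimal at time zero, as in \cite{HLW}, and we do not know what survives if approximate optimality is required after every history. In the convergent case, we have not described the sustainable controls outside the Lipschitz and affine classes. Finally, we do not know whether Theorem \ref{thm:rigid} holds for every nonnegative $\mu$ with $\cI<\infty$.

\end{document}
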